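# Query–Key Initialization in Transformers: A Sharp Signal Threshold for Benign and Harmful Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wu, Li and Liu (2025) place the boundary between benign and harmful overfitting in a two-layer transformer with label noise at $N\cdot\mathrm{SNR}^2\asymp1$. We determine how far this condition can be lowered by tuning the variance of the Gaussian query and key initialization. Let $r=\|\mu\|/\sigma_p$. In a weak-signal regime, and for every flip rate $\alpha<1/2$, some variance makes gradient descent overfit benignly within quasi-polynomial time if and only if
$$\log r\gg\frac{\log d}{\sqrt{\log N}}.$$
Polynomial time then suffices. In particular, $N\cdot\mathrm{SNR}^2=d^{-1+o(1)}$ is attainable, which is also polynomially below the threshold $N\|\mu\|^4\asymp\sigma_p^4d$ known for ReLU networks. We give the limiting test error over a range of variances, and a lower bound for every variance. The improvement comes from training examples whose attention is saturated on the signal by chance. Training keeps enough of the correctly labeled ones saturated and releases the mislabeled ones.

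## 1 Introduction

A model overfits benignly when it fits noisy labels and still predicts almost optimally (Bartlett et al., 2020). For transformers, this is usually studied on inputs made of a signal token and noise tokens. The signal is shared by many examples, whereas each noise token belongs to one. Comparing their learning speeds gives the condition $N\cdot\mathrm{SNR}^2\gtrsim1$ of Jiang et al. (2024), Magen et al. (2024) and Zhang et al. (2025).

That comparison presumes that every example can see its own noise token, as it can when attention starts nearly uniform. With a larger initialization, a few examples put almost all their attention on the signal. They cannot be memorized quickly, so they keep training the signal after the other examples have been fitted.

Two things work against this effect. Some of these examples are mislabeled, and the same initialization hides the signal from some test inputs. We resolve both issues in the model of Zhang et al. (2025).

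**Our contributions.**

- We find a range of initialization scales in which gradient descent fits all labels, and we compute the limiting test error throughout this range.
- We prove a lower bound for every initialization scale and every stopping time up to a quasi-polynomial horizon. Together, the two results give a necessary and sufficient condition on the signal.
- We show that training the attention is essential. At the same initialization, with frozen attention and $\alpha>0$, every interpolating value matrix performs at chance level.

## 2 Related Work

**Benign overfitting in convolutional networks.** Cao et al. (2022) introduced the signal–noise decomposition that we use for the value weights. Kou et al. (2023) obtained the threshold $N\|\mu\|^4\asymp\sigma_p^4d$ for ReLU networks, and Shang et al. (2024) studied the initialization of the output layer. Changing the training method can help with weaker signals. Chen et al. (2023) reach polylogarithmic $\|\mu\|/\sigma_p$ with sharpness-aware minimization at small flip rates. Oh and Yun (2024) show that Cutout learns rare features by removing strong noise patches. Their principle, that hiding the noise forces feature learning, is the closest precedent for our mechanism.

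**Benign overfitting in transformers.** Jiang et al. (2024) analyze jointly trained query, key and value matrices from nearly uniform attention. Zhang et al. (2025) add label flips and non-orthogonal noise, and J. Zhang et al. (2026) study adversarial training. For a single trainable query, Magen et al. (2024) prove benign overfitting at $\mathrm{SNR}\gtrsim N^{-1/2}$, with a matching lower bound for maximum-margin solutions. Sakamoto and Sato (2025) allow smaller SNR, but assume a fixed head already aligned with the signal and $\|\mu\|\gtrsim\sigma_pd^{3/8}$. Large query–key initialization is usually studied as a cause of failure, through entropy collapse (Giorlandino and Goldt, 2025).

## 3 Problem Setup

**Notation.** Limits are taken as $d\to\infty$. "With high probability" means with probability $1-o(1)$ over the data and the initialization. We write $\Phi$ for the standard normal distribution function, $\varsigma(x)=1/(1+e^{-x})$, and $x_+=\max(x,0)$.

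**Definition 3.1 (Data generation model).** Fix orthogonal vectors $\mu_+,\mu_-\in\mathbb R^d$ of common norm $\|\mu\|$. Draw a uniform true label $\hat y\in\{\pm1\}$ and an independent $\xi\sim\mathcal N(0,\sigma_p^2I_d)$. The input is $X=(\mu_{\hat y},\xi)^\top$. The observed label $y$ is obtained by flipping $\hat y$ independently with probability $\alpha$.

The signal follows the true label, so the Bayes error is $\alpha$. This is the reading used in the error analysis of Zhang et al. (2025).

**Signal-to-noise ratio.** Put $r=\|\mu\|/\sigma_p$ and $\rho=\mathrm{SNR}=r/\sqrt d$.

**Two-layer transformer.** With $\mathcal S$ the row-wise softmax,
$$f(X)=\mathbf 1^\top\mathcal S(XW_QW_K^\top X^\top)XW_V\upsilon .$$
Here $W_Q,W_K\in\mathbb R^{d\times d}$, $W_V\in\mathbb R^{d\times m_v}$, and $\upsilon$ is a fixed unit vector.

**Training algorithm.** Given $N$ independent examples, we update $W_Q,W_K,W_V$ by gradient descent with a common step size $\eta$ on
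$$L_S=\frac1N\sum_{i=1}^N\log\big(1+e^{-y_if(X_i)}\big).$$
Initially $W_V=0$, and the entries of $W_Q,W_K$ are independent $\mathcal N(0,\sigma_k^2)$. Each iteration advances the time $t$ by $h=\eta\sigma_p^2d/N$. The test error is $L_{\mathcal D}(t)=\mathbb P(yf(X)\le0)$.

We measure the initialization by $\tau$ and compare it with a critical scale $\tau_*$:
$$\tau=\sigma_k^2\,d\,\|\mu\|\sigma_p,\qquad \tau_*=\frac{\log d}{\sqrt{\log N}}.$$
Asymptotically, $\tau$ is the standard deviation of the initial logit gap of the signal token's query.

## 4 Main Results

**Assumption 4.1.** For a sufficiently large absolute constant $C_0$:

1. The dimension satisfies $d\ge N^7r^5$.
2. $N\to\infty$ and $\log r/\log\log d\to\infty$.
3. The flip rate $\alpha\in[0,1/2)$ is fixed.
4. The step size satisfies $\eta\le\sigma_p^{-2}d^{-C_0}$.
5. The time horizon is $T=e^H$, where $H=(\log d)^m$ for an arbitrary fixed $m\ge3$.

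The first condition gives $N\cdot\mathrm{SNR}^2\le d^{-3/5}$ and $N\|\mu\|^4/(\sigma_p^4d)\le d^{-1/5}$. The whole regime therefore lies polynomially below both earlier thresholds.

**Theorem 4.2 (Benign overfitting in transformers).** There is a constant $C_\alpha\ge4$ such that, under Assumption 4.1 and for $C_\alpha\tau_*\le\tau\le\log^2d$, the following hold with high probability.

- **(Phase 1: Noise learning)** If also $\tau=o(\log d)$, then $L_{\mathcal D}(t)=\frac12+o(1)$ for $0<t\le T_1:=d^{1/20}$.
- **(Phase 2: Signal learning)** The signal is learned by time $T_2:=d$. Uniformly for $t\in[T_2,T]$,
$$L_{\mathcal D}(t)=\alpha+\frac{1-2\alpha}{4}\,\Phi\Big(-\frac{\log r}{\tau}\Big)+o(1).\tag{1}$$
- **(Phase 3: Convergence)** With $T_3:=e^{3\tau\sqrt{\log N}}$, we have $L_S(t)\le T_3/t$ for $0<t\le T$. In particular, every observed label is fitted for $t\in[2NT_3,T]$.

Thus the overfitting is benign when $\tau\ll\log r$. When $\tau\gg\log r$, the error is $\alpha+(1-2\alpha)/8+o(1)$.

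**Theorem 4.3 (Harmful overfitting: a lower bound at every scale).** Under Assumption 4.1, let $\tau=\tau(d)>0$ be arbitrary. With high probability, uniformly for $t\in(0,T]$:

- If $\tau\le\tau_*/100$, then $L_{\mathcal D}(t)=\frac12+o(1)$.
- If $\tau>\tau_*/100$, then $L_{\mathcal D}(t)\ge\alpha+\frac{1-2\alpha}{4}\Phi(-\log r/\tau)-o(1)$.

**Corollary 4.4 (Sharp threshold).** Under Assumption 4.1, one can choose $\sigma_k$ and a stopping time $t\le T$ so that $L_S(t)\to0$ and $L_{\mathcal D}(t)\to\alpha$ in probability if and only if
$$\frac{\log r\,\sqrt{\log N}}{\log d}\to\infty.\tag{2}$$
When (2) holds, the choices $\tau=C_\alpha\tau_*$ and $\eta=\sigma_p^{-2}d^{-C_0}$ achieve this, with all labels fitted, in polynomially many iterations.

If $N$ is a power of $d$, condition (2) reads $r=\exp(\omega(\sqrt{\log d}))$. If $r$ is a power of $d$, any $N\to\infty$ suffices. Since $(\log r)^2\log N\le\log^3(Nr^2)$, condition (2) forces
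$$N\cdot\mathrm{SNR}^2=d^{-1}\exp\big(\omega(\log^{2/3}d)\big),$$
and taking $N=r$ attains this order.

**Proposition 4.5 (Attention must be trained).** In the setting of Theorem 4.2, let $\alpha>0$ and keep $W_Q,W_K$ at their initial values. With high probability, every $W_V$ that fits all observed labels has test error $\frac12+o(1)$.

### 4.1 Comparison with Prior Works

The table lists sufficient signal strengths for benign overfitting, each under the remaining assumptions of its paper.

| Work | Model and method | Signal $r=\Vert\mu\Vert/\sigma_p$ |
|---|---|---|
| Jiang et al.; Zhang et al. (2025) | self-attention, GD | $\gtrsim(d/N)^{1/2}$ |
| Magen et al. | one query, GD or maximum margin | $\gtrsim(d/N)^{1/2}$ |
| Sakamoto and Sato | one query, aligned fixed head, GD | $\tilde\Omega(d^{3/8})$ |
| Kou et al. | ReLU CNN, GD | $\gtrsim(d/N)^{1/4}$ |
| Chen et al. | ReLU CNN, sharpness-aware training | polylogarithmic |
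| This paper | self-attention, GD | $d^{\,\omega(1/\sqrt{\log N})}$, also necessary |

To our knowledge, this is the first result on benign overfitting of attention trained by plain gradient descent at $r=d^{o(1)}$. The dimension condition of Zhang et al. (2025) requires $r\gtrsim Nd^{1/4}$, so our signals are weaker than those covered by either of their theorems.

The two customary initializations fall on opposite sides of the useful range. Nearly uniform attention has $\tau=o(1)$ and gives error $1/2$. For $\sigma_p=1$, the choice $\sigma_k^2=1/d$ has $\tau=r$ and gives error at least $\alpha+(1-2\alpha)/8-o(1)$.

## 5 Proof Techniques

Divide all tokens by $\sigma_p\sqrt d$ and set $\theta=(Q,K,w)=\sigma_p\sqrt d\,(W_Q,W_K,W_V\upsilon)$. From now on $\|\mu_\pm\|=\rho$ and $\xi\sim\mathcal N(0,I/d)$. The entries of $Q_0,K_0$ have variance $\tau/r$, and $\theta$ follows gradient descent with step $h$ on $F=NL_S$. We interpolate the iterates linearly. A bar denotes evaluation at the most recent iterate.

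For an input $(\mu,\xi)$, define the two logit gaps and the total attention on noise by
$$z=\mu^\top QK^\top(\mu-\xi),\qquad \zeta=\xi^\top QK^\top(\mu-\xi),\qquad p=\varsigma(-z)+\varsigma(-\zeta).$$
Then $f=(2-p)\langle w,\mu\rangle+p\langle w,\xi\rangle$. For $j\in\{\pm1\}$, put $a_j=j\langle w,\mu_j\rangle$.

### 5.1 Key Technique 1: Test Attention Keeps Its Initial Law

On a fresh input, $z$ and $\zeta$ remain approximately independent Gaussians of scales $\tau$ and $\tau/\rho$. The value weights enter through
$$R_j=\sqrt d\,a_j/\|w\|,\qquad |R_j|\le r.$$
Let $\mathcal E(t)=\mathbb P(\hat yf\le0)$ and $\Psi=\frac14\Phi(-\log r/\tau)$.

**Lemma 5.1 (Test error).** With high probability, uniformly for $t\in(0,T]$, we have $L_{\mathcal D}=\alpha+(1-2\alpha)\mathcal E$, and:

(a) If $\tau\to\infty$, then $\mathcal E\ge\Psi-o(1)$.

(b) If $\tau\ge\tau_*$ and $\min_jR_j\ge r/H^2$, then $\mathcal E\le\Psi+o(1)$.

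(c) If $\tau=o(\log d)$ and $\max_j|R_j|\le d^{-1/50}$, then $\mathcal E=\frac12+o(1)$.

### 5.2 Key Technique 2: Noise Memorization as a Clock

For example $i$, put $\mu_i=\mu_{\hat y_i}$ and $\chi_i=y_i\hat y_i$. The example is *clean* if $\chi_i=1$ and *flipped* otherwise. Define
$$A_i=\chi_ia_{\hat y_i},\quad B_i=y_i\langle w,\xi_i\rangle,\quad M_i=(2-p_i)A_i+p_iB_i,\quad g_i=\varsigma(-M_i).$$
Here $M_i$ is the margin. The update of $w$ gives, exactly,
$$w=\sum_iy_i(\gamma_i\mu_i+\beta_i\xi_i),\qquad \dot\gamma_i=\bar g_i(2-\bar p_i),\qquad\dot\beta_i=\bar g_i\bar p_i,\tag{3}$$
with $\gamma_i(0)=\beta_i(0)=0$.

Call the example *exposed* if $\zeta_i(0)<0$ and *gated* otherwise. For a gated example, saturation slows $z_i$ and $\beta_i$ by the same factor. Using $\beta_i$ as a clock removes this factor. Set $\lambda=2\tau r$ and $\kappa=H^2/r$.

**Lemma 5.2 (One equation per example).** Suppose $\rho NH^3\le\tau\le NH^3$. With high probability, on $[0,T]$,
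$$|a_\pm|\le2H,\qquad\max_i\beta_i\le20H,\tag{4}$$
and $|B_i-\beta_i|\le\kappa$. Exposed examples have $p_i\ge1/2$. Gated examples have $\varsigma(-\zeta_i)\le e^{-H^2/2}$ and, uniformly in $i$ and $s\le t\le T$,
$$z_i(t)-z_i(s)=\lambda\int_s^t\varsigma(z_i)(A_i-B_i)\,d\beta_i+o(1).\tag{5}$$

### 5.3 Key Technique 3: A Majority Among Saturated Examples

While the signal is unlearned, a gated example stays saturated for a time of order $e^{z_i(0)}/\sqrt\lambda$. For $\tau\ge C_\alpha\tau_*$, clean examples form a majority of those still saturated at every time up to $d$. This majority makes $a_\pm$ positive. Equation (5) then locks the remaining clean examples onto the signal and releases the flipped ones.

**Lemma 5.3 (Signal learning).** In the setting of Theorem 4.2, there is $a_0=a_0(\alpha)>0$ such that, with high probability, $a_\pm\ge a_0/2$ on $[T_2,T]$. Moreover, every flipped example has $p_i\ge1/3$ for $e^{2\tau\sqrt{\log N}}\le t\le T$.

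Condition (2) can now be read off. Saturating the extreme training examples requires $\tau\sqrt{\log N}\gtrsim\log d$. Keeping the signal visible to a typical test input requires $\tau\ll\log r$.

## Conclusion

Tuning the query–key variance lowers the signal needed for benign overfitting to (2), and no variance does better under Assumption 4.1. The results are asymptotic and concern two tokens, square query and key matrices, zero value initialization and a fixed linear head. For $\tau_*/100<\tau<C_\alpha\tau_*$ and for $\tau>\log^2d$, we prove only the lower bound. This does not affect Corollary 4.4.

## Appendix A: Symbols and Basic Inequalities

We use the following further symbols.

| Symbol | Definition |
|---|---|
| $\delta_i$ | $\mu_i-\xi_i$ |
| $\Lambda$ | $\tau d/r$, so that $\lambda=2\rho^2\Lambda$ |
| $\nu$ | $\log d/\sqrt d$ |
| $D$ | $(\Vert Q-Q_0\Vert_F^2+\Vert K-K_0\Vert_F^2)^{1/2}$ |
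| $W_0,\ \Delta$ | $Q_0K_0^\top,\ \ QK^\top-W_0$ |

Assumption 4.1 implies that $r$ exceeds every fixed power of $H$, that $\tau_*\ge\sqrt{\log d}$, and that
$$Nr^2\le d^{2/5},\quad N\rho\le d^{-3/10},\quad N^3r\rho\le d^{-1/14},\quad \rho^2\le\nu\le\rho,\quad N\rho^2H=o(\kappa).\tag{6}$$

### A.1 Initialization

Gaussian and chi-squared tail bounds, together with the standard bound on the norm of a Gaussian matrix, give with high probability
$$|\langle\xi_i,\xi_l\rangle-\mathbb 1_{i=l}|\le\nu,\qquad|\langle\xi_i,\mu_\pm\rangle|\le\rho\nu,\qquad\|Q_0\|_{\rm op},\|K_0\|_{\rm op}\le3\sqrt\Lambda,\tag{7}$$
$$|\langle G^\top v,G^\top v'\rangle-\Lambda\langle v,v'\rangle|\le\Lambda\nu\|v\|\|v'\|\tag{8}$$
for $G\in\{Q_0,K_0\}$ and all $v,v'$ among the $\mu_\pm,\xi_i,\delta_i$. In particular, $\langle\delta_i,\delta_l\rangle=\mathbb 1_{i=l}+O(\nu)$ and
$$\|\Delta\|_F\le6\sqrt\Lambda D+D^2.\tag{9}$$

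**Lemma A.1.** Up to $o(1)$ in total variation, the $2N$ variables $z_i(0)/\tau$ and $\rho\zeta_i(0)/\tau$ are independent standard normals, independent of all true and observed labels.

*Proof.* Condition on data and $K_0$ satisfying their parts of (7) and (8). The variables are then centered and jointly Gaussian. Their covariance matrix $\Sigma$ has entries
$$\langle v,v'\rangle\,\langle K_0^\top\delta_i,K_0^\top\delta_l\rangle/\Lambda,\qquad v\in\{\mu_i/\rho,\xi_i\},\quad v'\in\{\mu_l/\rho,\xi_l\}.$$
Hence $\|\Sigma-I\|_F=O(N\nu)=o(1)$. The relative entropy with respect to $\mathcal N(0,I)$ is $O(\|\Sigma-I\|_F^2)$, and Pinsker's inequality finishes the proof. ∎

Consequently, with high probability there is an exposed example, and
$$\max_i|z_i(0)|\le2\tau\sqrt{\log N},\qquad\min_i|z_i(0)|\ge\frac{\tau}{NH},\qquad\min_i|\zeta_i(0)|\ge\frac{\tau}{\rho NH}.\tag{10}$$
We work on these events from now on.

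### A.2 Discrete Steps

On the ball $\|\theta\|\le d^2$, the first two derivatives of $z_i,\zeta_i,A_i,B_i,M_i,F$ are bounded by a fixed power of $d$. The logarithms of $g_i,p_i,2-p_i,\varsigma(z_i)$ are Lipschitz in $(M_i,z_i,\zeta_i)$ with absolute constants.

For large $C_0$, removing a bar therefore changes $A_i,B_i$ by $O(d^{-10})$, and changes these four positive quantities by a factor $1+O(d^{-10})$. While the path stays in the ball,
$$\dot\beta_i=(1+o(1))g_ip_i,\qquad\dot\gamma_i=(1+o(1))g_i(2-p_i),\qquad\dot F\le-\tfrac12\|\dot\theta\|^2.\tag{11}$$
The last inequality follows from $\|\nabla F-\overline{\nabla F}\|\le\frac12\|\overline{\nabla F}\|$. In particular, $p_i\ge1/3$ implies $\dot\gamma_i\le6\dot\beta_i$.

The bounds maintained in Sections B.1 and B.2 keep the path strictly inside this ball. Section B.3 does not use (11).

### A.3 Value Weights

Let $\tilde a_j=\rho^2\sum_{i:\hat y_i=j}\chi_i\gamma_i$. By (3) and (7),
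$$|a_j-\tilde a_j|\le\rho\nu\|\beta\|_1,\qquad |B_i-\beta_i|\le\nu\|\beta\|_1+\frac\nu\rho\big(|\tilde a_+|+|\tilde a_-|\big),\qquad\|w\|\ge\tfrac12\|\beta\|_2.\tag{12}$$
For the last bound, project onto the orthogonal complement of $\mu_\pm$. The projected noise tokens have a Gram matrix within $O(N\nu)$ of the identity.

**Lemma A.2.** Suppose (4) holds and the path stays in the ball on $[0,t]$, where $t\le T$. Then on this interval:

(i) $|a_j-\tilde a_j|=o(\kappa)$, $|B_i-\beta_i|\le\kappa$ and $\|w\|\le6H/\rho$.

(ii) $|a_j|\le H+o(1)$.

(iii) If $p_i\ge1/3$ whenever $\beta_i\ge9H$, then $\beta_i\le19H$.

(iv) $tF(t)\le12H(\|\beta(t)\|_1+\|\gamma(t)\|_1)$.

*Proof.* Part (i) follows from (3), (6) and (12).

For (ii), consider an interval on which $|a_j|\ge H$. Only examples of class $j$ with $A_i\ge H$ push $\tilde a_j$ away from zero. If such an example has $p_i\ge1$, then $\dot\gamma_i\le2\dot\beta_i$. Otherwise $M_i\ge H-\kappa$, so $\dot\gamma_i\le3/T$. Hence $|a_j|$ increases by at most $O(N\rho^2H)+o(\kappa)=o(1)$ on the interval.

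For (iii), $\beta_i\ge18H$ gives $M_i\ge-4H+(18H-\kappa)/3\ge H$, and so $\dot\beta_i\le3/T$. Thus $\beta_i\le18H+3$.

For (iv), $M_i\ge-5H$ implies $\log(1+e^{-M_i})\le12Hg_i$. Also $g_i\le2\bar g_i=\dot\beta_i+\dot\gamma_i$. Integrate, and use that $F$ is nonincreasing. ∎

## Appendix B: Attention Dynamics and Test Error

We treat three ranges of $\tau$ and show that in each of them
$$\sup_{t\le T}\rho^2\|\Delta(t)\|_F=o(1+\tau).\tag{13}$$
Each argument assumes certain bounds up to time $t$ and strictly improves them. By continuity, they then hold up to $T$.

### B.1 Intermediate Scales: Proof of Lemma 5.2

Let $\rho NH^3\le\tau\le NH^3$. Assume (4) and
$$D\le\sqrt\lambda NH^3,\qquad|\zeta_i-\zeta_i(0)|\le\tfrac12|\zeta_i(0)|\quad\text{for all }i.\tag{14}$$
By (10), $|\zeta_i|\ge H^2/2$. This gives the stated bounds on $p_i$ and $\varsigma(-\zeta_i)$.

*Gradients of the logits.* As in lazy training (Chizat et al., 2019), these gradients move little. With respect to $(Q,K)$,
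$$\nabla z_i=(\mu_i\delta_i^\top K,\ \delta_i\mu_i^\top Q),\qquad\nabla\zeta_i=(\xi_i\delta_i^\top K,\ \delta_i\xi_i^\top Q).$$
At initialization, (7) and (8) give
$$\langle\nabla z_i,\nabla z_l\rangle=\lambda(\mathbb 1_{i=l}+O(\nu)),\qquad\langle\nabla\zeta_i,\nabla z_l\rangle=O(\Lambda\rho\nu)=O(\lambda).$$
The gradients $\nabla z_i$ and $\nabla\zeta_i$ move by at most $2\rho D$ and $2D$, respectively. Hence $\|\nabla z_i\|=O(\sqrt\lambda)$ and $\|\nabla\zeta_i\|=O(\sqrt\Lambda)$. Even when the two factors are evaluated at different times,
$$\langle\nabla z_i,\nabla z_l\rangle=\lambda\big(\mathbb 1_{i=l}+O(\rho NH^3)\big),\qquad\langle\nabla\zeta_i,\nabla z_l\rangle=O(\lambda NH^3).\tag{15}$$

*Improving (14).* The attention weights satisfy
$$(\dot Q,\dot K)=\sum_l\big(c_l\overline{\nabla z_l}+\tilde c_l\overline{\nabla\zeta_l}\big),$$
where $c_l=\bar g_l\varsigma'(\bar z_l)(\bar A_l-\bar B_l)$ and $\tilde c_l=\bar g_l\varsigma'(\bar\zeta_l)(\bar A_l-\bar B_l)$. Since $\varsigma'(z_l)\le p_l$, we have $|c_l|\le23H\dot\beta_l$. Therefore
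$$\int_0^t|c_l|=O(H^2),\qquad\int_0^t|\tilde c_l|\le23HTe^{-H^2/2}\le e^{-H}.$$
The second bound is smaller than every inverse power of $d$, so the $\tilde c_l$ terms are absorbed in the estimates below.

It follows that $D=O(\sqrt\lambda NH^2)$. By (15), (10) and (6),
$$\frac{|\zeta_i(t)-\zeta_i(0)|}{|\zeta_i(0)|}=O\Big(\lambda N^2H^5\cdot\frac{\rho NH}{\tau}\Big)=O(N^3r\rho H^6)=o(1).$$
Both bounds in (14) are improved.

*Deriving (5).* By (15),
$$z_i(t)-z_i(s)=\lambda\int_s^tc_i+O(\lambda\rho N^2H^5).$$
The error is $O(N^3r\rho H^8)=o(1)$. For a gated example, $\varsigma'(z_i)=\varsigma(z_i)p_i+O(e^{-H^2/2})$. Thus
$$c_i=\varsigma(z_i)(A_i-B_i)\dot\beta_i+O\big(Hd^{-10}\dot\beta_i+He^{-H^2/2}\big).$$
Since $\lambda\le d$, this proves (5).

*A release inequality.* Suppose a gated example satisfies $A_i-B_i\le b-\beta_i$ on $[0,t]$, for some $b\ge0$. Then
$$z_i(t)\le\Big[z_i(0)_++\frac{\lambda b^2}{2}-\frac\lambda4(\beta_i(t)-b)_+^2\Big]_++o(1).\tag{16}$$
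To see this, assume $z_i(t)>0$. Let $s$ be the last earlier time with $z_i(s)\le0$, or $s=0$ if there is none. On $[s,t]$ we have $\varsigma(z_i)\in[1/2,1]$.

If $\beta_i(s)>b$, then $z_i(s)=0$ and the integral in (5) is nonpositive. Otherwise that integral is at most $b^2/2-(\beta_i(t)-b)_+^2/4$, and $z_i(s)\le z_i(0)_+$. Both cases give (16).

*Improving (4).* Apply (16) with $b=3H$, noting that $z_i(0)\le\lambda$ by (10). If $\beta_i\ge9H$, then $z_i\le o(1)$ and so $p_i\ge1/3$. Exposed examples always have $p_i\ge1/2$. Parts (ii) and (iii) of Lemma A.2 now improve (4), which proves Lemma 5.2.

Finally, (9) and (14) give $\rho^2\|\Delta\|_F=O(\tau r\rho NH^3)=o(\tau)$. ∎

### B.2 Small Scales

Let $\tau\le\rho NH^3$. Assume (4) and $D\le\sqrt NH^3$. We have $\lambda N\le2N^2r\rho H^3$. By (6), (9) and (10),
$$\rho\|\Delta\|_F=O\big(\sqrt{\lambda N}H^3+\rho NH^6\big)=o(1),\qquad z_i(0)=o(1).$$
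Thus $z_i=o(1)$ and $p_i\ge1/3$ for every $i$. Lemma A.2 improves (4). Since $\gamma_i\le6\beta_i$, it also gives $tF(t)=O(NH^2)$.

On an interval $[s,2s]$, Cauchy–Schwarz and (11) bound the path length by $\sqrt{2sF(s)}=O(\sqrt NH)$. On $[0,1]$ the length is $O(\sqrt N)$. There are $O(H)$ dyadic intervals before $T$, so $D=O(\sqrt NH^2)$.

This closes the argument. It proves (13), and shows that $p_i\ge1/3$ throughout $[0,T]$.

### B.3 Large Scales

Let $\tau\ge NH^3$ and assume $D\le d^{-3}\sqrt\Lambda$. Then $\|\Delta\|_F\le7\tau d^{-2}$. By (10), all $|z_i|$ and $|\zeta_i|$ are at least $\tau/(2NH)\ge H^2/2$.

Equation (3) gives $\|w\|\le3NT$, and all logit gradients have norm $O(\sqrt\Lambda)$. Hence
$$D=O\big(N^2T^2e^{-H^2/2}\sqrt\Lambda\big)=o(d^{-3}\sqrt\Lambda).$$
This closes the argument and proves (13).

### B.4 Proof of Lemma 5.1

For $t>0$, (12) gives $w\ne0$. For either class, $f$ is then a nonzero analytic function of $\xi$, so $\mathbb P(f=0)=0$. This gives $L_{\mathcal D}=\alpha+(1-2\alpha)\mathcal E$.

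Fix the test class $j$. Let $\Pi$ project onto the span of $\mu_\pm,\xi_1,\dots,\xi_N$, and put $\xi^\perp=(I-\Pi)\xi$. Define
$$Z=\frac{j\sqrt d\,\langle w,\xi\rangle}{\|w\|},\qquad U_1=-\frac{\mu_j^\top W_0\xi^\perp}{\tau},\qquad U_2=-\frac{\rho\,(\xi^\perp)^\top W_0\xi^\perp}{\tau}.$$
The sign of $jf$ is the sign of
$$(2-p)R_j+pZ.\tag{17}$$
Condition on the data and the initialization. Since $w=\Pi w$, the variable $Z$ is standard normal and independent of $U=(U_1,U_2)$. The vector $U$ does not depend on $t$.

*The conditional law of $U$.* We use the two-copy argument of Diaconis and Freedman (1984). Form $U'$ from an independent test noise. Given the data, both test noises and $K_0$, the vector $(U,U')$ is centered Gaussian. The calculation in Lemma A.1 shows that its covariance tends to $I_4$ in probability.

For every bounded continuous $\varphi$, the conditional mean of $\varphi(U)$ given the data and initialization therefore has the limiting Gaussian expectation and vanishing variance. So the conditional law of $U$ tends to $\mathcal N(0,I_2)$ in probability. The convergence is uniform over rectangles because the limit is continuous.

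*Approximating the test logits.* For $v,v'$ independent of $W_0$,
$$\mathbb E(v^\top W_0v')^2=(\tau/\rho)^2\,\mathbb E\big[\|v\|^2\|v'\|^2\big].$$
Moreover, $\mathbb E\|\Pi\xi\|^2=(N+2)/d$, and
$$z(0)-\tau U_1=\mu_j^\top W_0(\mu_j-\Pi\xi),$$
$$\rho\zeta(0)-\tau U_2=\rho\,\xi^\top W_0(\mu_j-\Pi\xi)-\rho\,(\Pi\xi)^\top W_0\xi^\perp.$$
Both differences thus have $L^2$ norm $o(\tau)$.

Training adds $\mu_j^\top\Delta(\mu_j-\xi)$ to $z$ and $\rho\,\xi^\top\Delta(\mu_j-\xi)$ to $\rho\zeta$. We have $\mathbb E_\xi(\xi^\top\Delta\xi)^2\le(d+2)\|\Delta\|_F^2/d^2$ and $d^{-1/2}\le\rho$. So each addition has conditional $L^2$ norm at most $3\rho^2\|\Delta\|_F$. By (13) and Markov's inequality, with high probability and uniformly in $t$,
$$z=\tau U_1+o(1+\tau),\qquad\rho\zeta=\tau U_2+o(1+\tau)\tag{18}$$
outside a set of test inputs of probability $o(1)$.

*(a)* Fix $\varepsilon>0$. Suppose $U_2<-\varepsilon$ and $U_1<-\log r/\tau-\varepsilon$. Then (18) gives
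$$2-p\le r^{-1}e^{-\varepsilon\tau/2}+e^{-\varepsilon\tau/(2\rho)}=o(1/r).$$
Since $|R_j|\le r$, expression (17) has the sign of $Z$ whenever $|Z|>\varepsilon$. Hence
$$\mathcal E\ge\Phi(-\varepsilon)^2\,\Phi(-\log r/\tau-\varepsilon)-o(1).$$
Let $\varepsilon\to0$.

*(b)* Suppose $U_2>\varepsilon$ or $U_1>-\log r/\tau+\varepsilon$. Then
$$(2-p)R_j\ge\frac{\min\{r,e^{\varepsilon\tau/2}\}}{2H^2}\to\infty.$$
These inputs contribute $o(1)$ to the error. The inputs considered in (a) contribute at most $\Psi+O(\varepsilon)+o(1)$. The remaining inputs have probability $O(\varepsilon)+o(1)$. Let $\varepsilon\to0$.

*(c)* By (18), $z\le(\log d)/100$ with test probability $1-o(1)$. Then $p\ge d^{-1/100}/2$ and $(2-p)|R_j|/p\le4d^{-1/100}$. So (17) has the sign of $Z$ with probability $1-o(1)$. ∎

## Appendix C: Test Error of Benign Overfitting

Here we prove Theorem 4.2. Lemma 5.2 applies. Put $u=\lambda^{-1/2}$. Since $r\le\lambda\le2r\log^2d$, we have
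$$\kappa=o(u),\qquad uH^2=o(1),\qquad\max_i|z_i(0)|\le H.$$

### C.1 Stage I Test Error

Let $t\le T_1$. Since $\beta_i,\gamma_i\le2t$, (12) gives
$$|a_j|\le4N\rho^2t=o(1).\tag{19}$$
An exposed example has $p_i\ge1/2$, and it has $M_i\le3$ while $\beta_i\le1$. Hence $\beta_i=\Omega(\min\{t,1\})$. By (12) and (6),
$$|R_j|=O\big(\sqrt d\,N\rho^2\max\{t,1\}\big)=O(d^{-1/20}).$$
Lemma 5.1(c) proves Phase 1.

### C.2 Stage II Test Error

We first prove Lemma 5.3. Fix a class $j$, write $a=a_j$, and consider only examples with $\hat y_i=j$. Choose $q\in(1,4]$ with $q^2\alpha<1-\alpha$, and define $a_0$ by $e^{2a_0}=\sqrt q$.

**Step 1: counting.** Let $n_+(x)$ and $n_-(x)$ count the clean and flipped gated examples with $z_i(0)\ge x$. We claim that, for large enough $C_\alpha$ and with high probability,
$$n_+(x)\ge q\,n_-(x-4)+1\qquad\text{for all }x\le2\log d.\tag{20}$$

The Dvoretzky–Kiefer–Wolfowitz inequality states that the empirical distribution function of $N$ independent samples has uniform error above $\varepsilon$ with probability at most $2e^{-2N\varepsilon^2}$ (Massart, 1990). With Lemma A.1 it gives, uniformly in $x$,
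$$n_+(x)=\tfrac{(1-\alpha)N}{4}\Phi(-x/\tau)+O(N^{2/3}),\qquad n_-(x)=\tfrac{\alpha N}{4}\Phi(-x/\tau)+O(N^{2/3}).$$
For $x\le2\log d$ and $C_\alpha\ge4$, we have $\Phi(-x/\tau)\ge N^{-1/4}$. The normal hazard rate at $v$ is at most $v_++1$. Therefore
$$\frac{\Phi(-(x-4)/\tau)}{\Phi(-x/\tau)}\le\exp\Big(\frac{8\log d}{\tau^2}+\frac4\tau\Big)\le\exp\big(8C_\alpha^{-2}+o(1)\big)\le q$$
for large $C_\alpha$. So $n_+(x)-qn_-(x-4)\ge\frac14(1-\alpha-q^2\alpha)N^{3/4}-O(N^{2/3})$, which proves (20).

Steps 2–4 apply for as long as $a$ has stayed at least $-\kappa$. For $t\ge1$, put $\psi(t)=\log(t/u)$. Then $\psi(1)\to\infty$ and $\psi(T_2)+2\le2\log d$.

**Step 2: clean examples stay saturated.** A clean gated example has $A_i-B_i\ge-2\kappa-\beta_i$. While $\beta_i\le u$, equation (5) gives
$$z_i\ge z_i(0)-\lambda(2\kappa u+u^2/2)-o(1)\ge z_i(0)-1.$$
During this period, both $p_i$ and $\dot\beta_i$ are at most $3e^{-z_i(0)}$. If $z_i(0)\ge\psi(t)+2$, then $3te^{-z_i(0)}<u$, so $\beta_i$ cannot reach $u$ by time $t$.

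Thus, at time $t\ge1$, at least $n_+(\psi(t)+2)$ clean examples have $\beta_i\le u$ and $p_i\le u$.

**Step 3: flipped examples are released.** A flipped gated example has $A_i-B_i\le2\kappa-\beta_i$. By (16),
$$z_i\le\Big[z_i(0)_+-\frac\lambda4(\beta_i-2\kappa)_+^2\Big]_++o(1).\tag{21}$$
Call it *released* once $\beta_i\ge\beta_*:=3u\sqrt H$, and note that $\beta_*=o(1)$. Release is permanent because $\beta_i$ increases. After release, (21) gives $p_i\ge1/3$.

Before release, $M_i\le o(1)$, so $\dot\beta_i\ge1/(3(1+e^{z_i}))$. Insert (21) and use
$$\int_0^\infty e^{-\lambda(\beta-2\kappa)_+^2/4}\,d\beta=2\kappa+\sqrt\pi\,u.$$
An example that is unreleased at time $t$ must then satisfy
$$t\le7\beta_*+6u\,e^{z_i(0)_+}.\tag{22}$$
Since $6e^{-2}<1$, at most $n_-(\psi(t)-2)$ flipped gated examples are unreleased at time $t\ge1$.

**Step 4: the signal grows.** Let $1\le t\le T_2$ and suppose $a(t)\le a_0$. We bound the contributions to $\tilde a_j$ using (11).

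- Each clean example counted in Step 2 has $M_i\le2a_0+o(1)$, so $\dot\gamma_i\ge(2-o(1))\varsigma(-2a_0)$.
- Each unreleased flipped gated example has $M_i\ge-2a_0-o(1)$, so $\dot\gamma_i\le(2+o(1))\sqrt q\,\varsigma(-2a_0)$.
- The other clean examples contribute nonnegatively.
- The other flipped examples have $\dot\gamma_i\le6\dot\beta_i$. Their total contribution over all times is $O(N\rho^2H)=o(\kappa)$.

By (20) and $\varsigma(-2a_0)\ge1/3$, the first two groups together contribute at least $1/2$ to $\sum_i\chi_i\dot\gamma_i$. Hence, on any interval $[s,t]\subseteq[1,T_2]$ where $a\le a_0$,
$$a(t)-a(s)\ge\tfrac12\rho^2(t-s)-o(\kappa).\tag{23}$$

By (19), $|a|=o(\kappa)$ on $[0,1]$. Apply (23) from the last time at which $a\ge a_0$, or from time $1$ if there is no such time. This gives
$$a(t)\ge\min\{a_0,\rho^2(t-1)/2\}-o(\kappa).$$
So $a$ does not reach $-\kappa$ by time $T_2$. Since $\rho^2T_2=r^2\to\infty$, we obtain $a(T_2)\ge a_0-o(1)$.

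**Step 5: the signal persists.** Continue from $T_2$ for as long as $a\ge a_0/2$. Take a clean example counted in Step 2 at time $T_2$. It has $\beta_i(T_2)\le u$ and $z_i(T_2)\ge\log d$.

While $\beta_i\le3u$, we have $A_i-B_i\ge a_0/3$. Equation (5) first shows that $z_i$ stays positive, and then gives
$$z_i(t)\ge\log d+\frac{\lambda a_0}{6}\big(\beta_i(t)-\beta_i(T_2)\big)-o(1).$$
For $\beta_i\in[2u,3u]$, this implies $z_i\ge a_0/(6u)\ge H^2$, and so $\dot\beta_i\le3e^{-H^2/2}$. Since $3Te^{-H^2/2}<u$, the coefficient $\beta_i$ cannot reach $3u$ by time $T$.

These $n_+(\psi(T_2)+2)$ examples therefore keep $\beta_i=o(1)$ and $p_i=o(1)$. The number of unreleased flipped examples stays at most $n_-(\psi(T_2)-2)$. The proof of (23) thus remains valid after $T_2$ and yields $a\ge a_0-o(1)$. By continuity, $a\ge a_0/2$ on all of $[T_2,T]$.

Finally, (10) and (22) show that every flipped gated example is released by time $t_*:=e^{2\tau\sqrt{\log N}}$. This proves Lemma 5.3. ∎

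On $[T_2,T]$, Lemma A.2(i) now gives $R_j\ge a_0r/(12H)\ge r/H^2$. Parts (a) and (b) of Lemma 5.1 prove (1).

### C.3 Stage III Training Loss

By Lemma 5.3, each flipped example has $\gamma_i\le2t_*+120H$. By the definition of $\tilde a_j$,
$$\sum_{\text{clean}}\gamma_i\le\sum_{\text{flipped}}\gamma_i+5H\rho^{-2}.$$
Since $t_*\ge d^8$, it follows that $\|\gamma\|_1+\|\beta\|_1=O(Nt_*)$. Lemma A.2(iv) gives
$$L_S(t)=O(Ht_*/t)\le T_3/t.$$
For $t\ge2NT_3$, we have $F\le1/2<\log2$, so every margin is positive. Such times exist because $\log(2NT_3)=O(\log^{5/2}d)=o(H)$. This completes the proof of Theorem 4.2. ∎

## Appendix D: Test Error of Harmful Overfitting

### D.1 Proof of Theorem 4.3

The case $\tau>\tau_*/100$ is Lemma 5.1(a). Let $\tau\le\tau_*/100$. Then $\tau=o(\log d)$, and (10) gives $z_i(0)\le(\log d)/50$. We claim that
$$p_i\ge d^{-1/40}\qquad\text{for all }i\text{ and all }t\le T.\tag{24}$$

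For $\tau\le\rho NH^3$, this follows from Section B.2. Otherwise Lemma 5.2 applies, and only gated examples need to be considered.

While (24) holds, $\gamma_i\le3d^{1/40}\beta_i$. By (4) and (12),
$$|a_j|,\ |\tilde a_j|=O(N\rho^2Hd^{1/40}),\qquad|B_i-\beta_i|=O(N\nu H).$$
Since $\rho^2d^{1/40}\le\nu$, inequality (16) applies with $b=O(N\nu H)$. For this value, $\lambda b^2=o(1)$. Hence $z_i\le(\log d)/50+o(1)$ and $p_i\ge d^{-1/50}/3$. This strictly improves (24) and proves the claim.

Using $\gamma_i\le3d^{1/40}\beta_i$ in (12), we conclude that
$$|R_j|\le\sqrt d\,\frac{4\rho^2d^{1/40}\|\beta\|_1}{\|\beta\|_2/2}\le8\sqrt N\,r^2d^{1/40-1/2}\le8d^{-3/40}.$$
Lemma 5.1(c) gives $L_{\mathcal D}=\frac12+o(1)$. ∎

### D.2 Proof of Corollary 4.4

Suppose (2) holds. Take $\tau=C_\alpha\tau_*$ and stop at the first iterate after time $2NT_3=2Nd^{3C_\alpha}$. Then $\log r/\tau\to\infty$, so Theorem 4.2 gives benign overfitting. For $\eta=\sigma_p^{-2}d^{-C_0}$, the number of iterations is polynomial in $d$.

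If (2) fails, then $\log r\le C\tau_*$ along a subsequence, for some constant $C$. Along that subsequence, Theorem 4.3 gives, for every choice of $\sigma_k$ and with high probability,
$$\inf_{0<t\le T}L_{\mathcal D}(t)\ge\alpha+\frac{1-2\alpha}{4}\Phi(-100C)-o(1).$$
This is bounded away from $\alpha$. ∎

### D.3 Proof of Proposition 4.5

Put $x=\tau\sqrt{\log N}$, so that $4\log d\le x\le H$. We have $N\Phi(-\sqrt{\log N})\to\infty$. By Lemma A.1, with high probability each class contains both a clean and a flipped gated example with $z_i(0)\ge x$. By (10), these examples have $p_i\le2e^{-x}$.

Let $w$ fit all observed labels. In class $j$, one of these two examples has $A_i=-|a_j|$. Its margin is positive, so
$$|a_j|\le\frac{p_i|B_i|}{2-p_i}\le2e^{-x}\|w\|,\qquad\text{and hence}\qquad|R_j|\le e^{-x/2}.$$

By (18) at initialization, a test input has $z\le x/4$ with probability $1-o(1)$. This event does not depend on $w$. On it, $(2-p)|R_j|/p\le4e^{-x/4}$.

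For every $w\ne0$, the variable $Z$ in (17) is standard normal. Thus (17) has the sign of $Z$ with probability $1-o(1)$, uniformly over all interpolating $w$. The test error is $\frac12+o(1)$. ∎
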